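# Deep Graph Neural Networks Are Separable: Store a Short Code per Node Instead of Its Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) is *separable* if its graph operations can be finished before its weights are known, so that training needs no neighbors. Single layers and linear models are the standard examples. In a deep nonlinear GNN, a node depends on exponentially many others. We prove that deep GNNs are nevertheless separable up to an error $\varepsilon$. For any $N$ scalar networks with mean aggregation and 1-Lipschitz layers on $d$-dimensional features, every node of every graph can be replaced by $\tilde O(d\varepsilon^{-2}\log N)$ bits that determine all $N$ outputs. This bound does not involve the depth, the width or the graph. It is optimal up to a factor $(\log\log N)^2$, already for one layer. For a norm-bounded ReLU GCN with $p$ parameters, $\tilde O(dp/\varepsilon^2)$ bits serve all weights, and $\Omega(p)$ are necessary. If the error is averaged over nodes, which suffices for training, the optimal rate is $\Theta(d/\varepsilon^2)$ bits per node. Codes that ignore the model class need superpolynomial length, and weights that select the graph operator can force length $2^L$ at depth $L$. These results concern code length, and we do not claim efficient encoding or decoding.

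## 1 Introduction

GNNs [1] alternate between aggregating over neighbors and transforming node features. Each layer enlarges the set of nodes on which an output depends, so a mini-batch of a deep GNN can involve most of the graph. Existing remedies sample the neighborhood [2], cut the graph [3], or remove the inner nonlinearities so that all aggregations can be precomputed [4].

Zhang, Zhu and Li [5] isolated the property behind the last remedy. They call a GNN separable if
$$f(A,X,W)=f_1(f_0(A,X),W).$$
After the preprocessing $f_0$, nodes can be treated as ordinary samples. Their stacked GNN (SGNN) chains single-layer separable modules and repeats the preprocessing in every epoch. They ask what decoupling does to representational capacity, and they analyze linear modules with a reconstruction loss.

We ask whether *the whole deep network* is separable. This looks unlikely, since the second aggregation acts on features that depend nonlinearly on unknown weights. Moreover, GNNs distinguish doubly exponentially many neighborhoods as a function of depth [6]. We show that this growth disappears at any positive resolution, provided that the layers do not amplify errors and the graph operators do not depend on the weights.

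Our contributions are the following. **(1)** We give weight-independent node codes for deep nonlinear GNNs. Depth enters their length only through the Lipschitz bound and the size of the model class. **(2)** We show that $O(d/\varepsilon^2)$ bits per node, plus a header whose length is independent of the graph, preserve every Lipschitz training objective uniformly over the weights. **(3)** We prove matching or nearly matching lower bounds. We also prove that no preprocessing which ignores the model class, neighbor sampling included, can achieve (1).

## 2 Background

**Graph Neural Networks:** Chen, Chen and Bruna [6] count the rooted graphs that a model distinguishes exactly. The count is doubly exponential in the depth for GNNs, and only exponential in a polynomial for MLPs on features propagated by powers of the adjacency matrix. Rauchwerger, Jegelka and Levie [7] prove that computation trees form a compact space on which Lipschitz GNNs are Lipschitz. Compactness gives codes of some finite length, but covering their iterated spaces of measures level by level costs one more exponential per layer. *We show that a norm-bounded GCN distinguishes only exponentially many rooted graphs at resolution $\varepsilon$, with a polynomial exponent.*

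**Efficient Graph Neural Networks:** A sampled tree with fan-out $r$ [2] can be reused for all weights, but it has $r^L$ leaves. Multilevel estimators [8] improve the dependence on accuracy at fixed depth. SGC [4] stores $d$ numbers per node and has no inner nonlinearity. SGNN [5] keeps the nonlinearities, but its stored features change with the weights. *We know of no earlier weight-independent representation whose guaranteed size is polynomial in the depth, the parameter count and $1/\varepsilon$.*

**Connections to Existing Results:** Peeling a network by convex hulls and contractions is classical [9], and Gaussian width was tracked through layers in [10]. We apply these ideas with the roles exchanged: graphs are the hypotheses and networks are the data points. The link between one-way communication and shattering goes back to [11]. Lemma 6.2 adapts the separating-tree argument of Rudelson and Vershynin [12], which builds on [13]; see [14] for recent bounds of this type. Theorem 4.2 uses multiplicative weights [15]. Theorem 4.3(a) is analogous to lower bounds for frequency sketches [16]. Theorem 4.4(a) reduces from augmented indexing [17] and uses tent maps, as in [18].

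## 3 Proposed Method

We address two questions:

- Q1: *How can a deep nonlinear GNN be separated into one preprocessing step and a graph-free model?*
- Q2: *How much must be stored per node, and when is a short representation impossible?*

This section answers Q1, and Section 4 answers Q2.

### 3.1 Preliminary

Vector norms and Lipschitz constants are Euclidean, and $\log$ has base 2. The Gaussian width of a bounded set $S$ is $w(S)=\mathbb E\sup_{y\in S}\langle g,y\rangle$, where $g$ is standard Gaussian. Node features lie in a fixed subset $\mathcal X$ of the unit ball of $\mathbb R^d$. Put
$$D=\max\{1,w(\mathcal X)^2\}.$$
Always $D\le d$. For one-hot or $\ell_1$-normalized features, $D\le 2\ln(2d)$.

A *graph* consists of a feature matrix $X$ and row-stochastic operators $P_1,P_2,\dots$ on a finite node set. Usually all of them equal the row-normalized adjacency matrix. A *rooted graph* $z$ is a graph with a distinguished node. The basic $L$-layer network is
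$$H_0=\varphi_0(X),\qquad H_t=\varphi_t(P_tH_{t-1})\quad(1\le t\le L),\tag{1}$$
where the maps $\varphi_t$ act on rows.

More generally, a *network* is a sequence of modules
$$H''_v=\sum_u P_{vu}\,\varphi(H_u+H'_v).\tag{2}$$
Here each of $H,H'$ is $X$, $0$ or the output of an earlier module. The operator $P$ is the identity or some $P_t$, and $\varphi$ is $\lambda$-Lipschitz. This covers (1), skip connections, and messages that depend on both endpoints. Define the *gain* by
$$\Lambda(X)=1,\qquad \Lambda(0)=0,\qquad \Lambda(H'')=\lambda\,(\Lambda(H)+\Lambda(H')).$$
A *model class* $\Theta$ is a set of networks that share the wiring, the choice of operators and the bounds $\lambda$, and differ in the maps $\varphi$. We write $f_\theta(z)\in\mathbb R^c$ for the output at the root.

**We normalize the output gain to 1.** For gain $\Lambda$, replace $\varepsilon$ by $\varepsilon/\Lambda$ in every bound. Throughout, $0<\varepsilon\le1/2$.

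The *ReLU GCN class* consists of the networks
$$H_0=X,\qquad H_t=\mathrm{ReLU}(P_tH_{t-1}W_t+\mathbf 1b_t^{\top}),\qquad \text{output } H_LW_{L+1},\tag{3}$$
with fixed widths, $\|W_t\|_2\le1$ and $\|b_t\|\le k$. Here $k$ is the largest width, including $d$ and $c$. We write $p$ for the number of parameters.

For bias-free ReLU layers, the symmetric normalization $P$ of [1] reduces to this setting. Let $s_t=P^t\mathbf 1$ and $P_t=\mathrm{diag}(s_t)^{-1}P\,\mathrm{diag}(s_{t-1})$. Then $P_t$ is row-stochastic, and by homogeneity the original output at $v$ is $s_L(v)$ times the new one. Also $\|s_L\|^2\le n$ on $n$ nodes.

### 3.2 Separability of Deep Networks

Without a restriction on size, $f_0$ could copy the whole graph into every row. We therefore count bits.

**Definition 3.1.** A class $\Theta$ is *$(B,\varepsilon)$-separable* if there are maps $f_0$, from rooted graphs to $\{0,1\}^B$, and $f_1$ such that
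$$\|f_\theta(z)-f_1(f_0(z),\theta)\|\le\varepsilon\qquad\text{for all $z$ and all }\theta\in\Theta .$$

Thus $f_0$ does not see the weights, and a single decoder $f_1$ serves all graphs.

Let $\rho(z,z')=\sup_\theta\|f_\theta(z)-f_\theta(z')\|$. An *$\varepsilon$-codebook* is a finite set $\mathcal C$ of rooted graphs such that every rooted graph is within $\rho$-distance $\varepsilon$ of a member. It gives separability with $B=\lceil\log|\mathcal C|\rceil$. The encoder stores the index of a nearest member, and the decoder runs the network on that member.

For networks (1) with 1-Lipschitz layers, codes can be computed by one sweep of message passing. Let $\mathcal C_t$ be an $\frac{\varepsilon}{L+1}$-codebook for the class truncated after layer $t$.

> **Algorithm 1: One-pass preprocessing**
>
> 1. For each node $v$, let $z_v^0\in\mathcal C_0$ be nearest to the one-node graph with feature $X_v$.
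> 2. For $t=1,\dots,L$ and each node $v$:
>    - Take the disjoint union of the graphs $z_u^{t-1}$ over the neighbors $u$, and add a new root with feature $X_v$.
>    - In the $t$-th operator, give the new root weight $(P_t)_{vu}$ on the root of $z^{t-1}_u$. Fill all undefined rows with self-loops.
>    - Let $z_v^t\in\mathcal C_t$ be nearest to the result.
> 3. Store the index of each $z_v^L$ and discard the graph. Train on the outputs $f_\theta(z_v^L)$.

### 3.3 Complexity

Table 1 compares what is stored per node. The notation $\tilde O$ hides powers of $\log p$, $\log(1/\varepsilon)$ and $\log\log N$.

*Table 1: Storage per node.*

| Method | Stored per node | Reusable for new weights | Inner nonlinearities |
|---|---|---|---|
| Sampled tree [2] | $r^L$ feature vectors | yes | yes |
| SGC [4] | $d$ numbers | yes | no |
| SGNN [5] | one vector per module | no | yes |
| Corollary 4.1 | $\tilde O(Dp/\varepsilon^2)$ bits | yes, at every node | yes |
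| Theorem 4.2 | $O(D/\varepsilon^2)$ bits, plus a shared header | yes, in mean square | yes |

## 4 Theoretical Analysis

To answer Q2, run $m$ networks side by side and collect their joint states over all nodes of all graphs. Aggregation takes a convex hull of this set, and a layer applies a contraction to it. Neither operation increases the Gaussian width, not even by a constant factor. The width therefore stays at most $\sqrt{mD}$ at every depth. This leads to the main theorem.

**Theorem 4.1.** *Let $\Theta$ be a model class with at most $N\ge2$ networks, and put $K=\log N+c$. Then $\Theta$ has an $\varepsilon$-codebook with*
$$\log|\mathcal C|=O\!\left(\frac{D}{\varepsilon^2}\Big(K+\log\frac1\varepsilon\Big)\log^2K\right).$$
*The implied constant is absolute.*

**Corollary 4.1.** *The ReLU GCN class (3) is $(B,\varepsilon)$-separable with*
$$B=O\big(Dp\,\varepsilon^{-2}\log^3(p/\varepsilon)\big).$$
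*For this class, Algorithm 1 has error at most $\varepsilon$ for all nodes and all weights. It uses $L$ rounds of messages of $\tilde O(DpL^2/\varepsilon^2)$ bits.*

Training only requires accuracy on average over the nodes. The size of the class then disappears from the cost per node.

**Theorem 4.2.** *Let $\Theta$ be a model class with at most $N\ge2$ networks. Any rooted graphs $z_1,\dots,z_n$ can be encoded by $O(D/\varepsilon^2)$ bits each, together with one shared header of $O(D\varepsilon^{-6}\log^2N)$ bits, so that*
$$\frac1n\sum_{v=1}^n\|f_\theta(z_v)-\hat f_\theta(v)\|^2\le\varepsilon^2\qquad\text{for every }\theta\in\Theta .$$
*The value $\hat f_\theta(v)$ is computed from $\theta$, $n$, $v$, the header and the $v$-th code alone.*

The theorem applies to (3) with $\log N=\tilde O(p)$, by the discretization in Section 6.2. If a loss is 1-Lipschitz in the output, then by Cauchy–Schwarz the decoded and true average losses differ by at most $\varepsilon$, for all weights and all labels. *Hence any minimizer of the graph-free objective is within $2\varepsilon$ of the end-to-end optimum.*

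The next theorem shows that these lengths cannot be much improved.

**Theorem 4.3.** *Let $\mathcal X$ be the unit ball and $C$ a sufficiently large absolute constant. Suppose that $\varepsilon\le1/C$, $N\ge(d/\varepsilon)^C$ and $\varepsilon^{-2}\log N\le2^{d/2}$. Then there is a class of at most $N$ scalar one-layer networks with the following properties.*

*(a) It is $(B,\varepsilon)$-separable only if $B\ge d\log N/(C\varepsilon^2)$.*

*(b) For $n\ge2^{d+1}$, any encoding of $n$-node graphs with the accuracy of Theorem 4.2 needs at least $nd/(C\varepsilon^2)$ bits in total.*

*The following holds independently of those conditions.*

*(c) Let $d\ge C$ be even and $3\le L\le e^{d/100}$. The class (3) with hidden widths $d$ and scalar output is $(B,1/50)$-separable only if $B\ge p/C$.*

By (a) and (b), *an arbitrarily deep class needs essentially no longer codes than the worst one-layer class of the same size and gain.* Rescaling shows that the factor $\Lambda^2$ for general gain is also necessary.

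Theorem 4.1 lets the encoder know the class, and it requires all networks to use the same operators. Neither condition can be dropped.

**Theorem 4.4.**

*(a) Let $L=m\ell$, $d=L+1$ and $\varepsilon=2^{-m-3}$, and let $\mathcal X$ be the unit ball. Consider a $B$-bit encoder and a decoder with shared randomness. Suppose that for each rooted graph and each scalar network (1) with 1-Lipschitz layers, the error is at most $\varepsilon$ with probability at least $2/3$. Then $B\ge\ell^m/13$.*

*(b) Let graphs carry two operators $P^0,P^1$ and features in $[-1,1]$. The $2^L$ linear networks $H_0=X$, $H_t=P^{\theta_t}H_{t-1}$, with $\theta\in\{0,1\}^L$, are $(B,1/2)$-separable only if $B\ge2^L$.*

Taking $\ell=2^m$ in (a) gives $B\ge L^{(1-o(1))\log L}$, although $d$ and $1/\varepsilon$ are $O(L)$. So Theorem 4.1 cannot be obtained from sampled subgraphs, or from any other features chosen without reference to the class. Part (b) is a quantitative form of the observation in [5] that weight-dependent graph operations obstruct separability. All proofs are in Section 6.

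## 5 Conclusion and Future Works

Depth and nonlinearity do not prevent a GNN from being separable. With bounded gain and weight-independent operators, an exponentially large neighborhood can be replaced by a code of polynomial length. For training, the optimal rate is $\Theta(d/\varepsilon^2)$ bits per node.

Our codebooks come from maximality arguments, and their members may be large graphs. The main open question is whether short codes for (3) can be computed and decoded in polynomial time. It also remains to close the factor $\log^2K$ in Theorem 4.1 and the gap between $\Omega(p)$ and $\tilde O(dp)$ for (3).

## 6 Proofs

### 6.1 Lemmas for Proofs

Gaussian width is monotone and translation invariant. It satisfies $w(\mathrm{conv}\,S)=w(S)$ and $w(S\pm S')=w(S)+w(S')$. We use two classical facts [19, Chapter 7].

- **(F1)** (Sudakov–Fernique) If $\Phi:S\to\mathbb R^b$ is $\lambda$-Lipschitz, then $w(\Phi(S))\le\lambda w(S)$.
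- **(F2)** (Sudakov) If the points of $S$ are pairwise more than $\delta$ apart, then $\log|S|=O(w(S)^2/\delta^2)$.

**Lemma 6.1.** *For $\theta_1,\dots,\theta_m\in\Theta$, not necessarily distinct, the set*
$$V=\{(f_{\theta_1}(z),\dots,f_{\theta_m}(z)):z\text{ a rooted graph}\}$$
*has $w(V)\le\sqrt{mD}$. Moreover, $\|f_\theta(z)-f_\theta(z')\|\le2$ for all $\theta,z,z'$.*

*Proof.* For each matrix $H$ of the wiring, let $S_H$ be the set of concatenated rows $(H_v^{\theta_1},\dots,H_v^{\theta_m})$ over all graphs and nodes. We show by induction that $w(S_H)\le\Lambda(H)\sqrt{mD}$. This is clear for $H=0$. For the input,
$$w(S_X)=\mathbb E\sup_{x\in\mathcal X}\langle g_1+\dots+g_m,x\rangle=\sqrt m\,w(\mathcal X).$$

For a module (2), the map $\Phi(y_1,\dots,y_m)=(\varphi^{\theta_1}(y_1),\dots,\varphi^{\theta_m}(y_m))$ is $\lambda$-Lipschitz. All $m$ networks use the same convex coefficients $P_{vu}$, so
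$$S_{H''}\subseteq\mathrm{conv}\,\Phi(S_H+S_{H'}).$$
By (F1), $w(S_{H''})\le\lambda(w(S_H)+w(S_{H'}))$, which completes the induction. For $m=1$, the same inclusion gives $\mathrm{diam}\,S_H\le2\Lambda(H)$ by induction. ∎

**Lemma 6.2.** *Let $F\subseteq[-1,1]^M$. Suppose that, for every $s$, each projection of $F$ onto $s$ coordinates has width at most $\sqrt{sD}$. Put $J=\lceil\log\log(8M)\rceil$ and $\gamma=\varepsilon/(2J+1)$. If the points of $A\subseteq F$ are pairwise more than $\varepsilon$ apart in $\ell_\infty$, then*
$$\log|A|\le\frac{4\pi D}{\gamma^2}\log\frac{4M}{\gamma}.$$

*Proof.* A *gap* is a pair $(i,a)$ with $i\in[M]$ and $a\in\gamma\mathbb Z\cap[-1,1]$. A point $y$ is *low* at this gap if $y_i\le a$, and *high* if $y_i\ge a+\gamma$. A nonempty set $E\subseteq A$ *shatters* a set of gaps if every low/high pattern on these gaps is realized by a point of $E$. Let $\mathrm{sh}(E)$ count the shattered sets, including the empty set.

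*Step 1: an upper bound on $\mathrm{sh}(A)$.* A shattered set has distinct coordinates, because no point is low at $(i,a)$ and high at $(i,a')$ when $a<a'$. Suppose that it consists of $s$ gaps $(i,a_i)$. Given Gaussians $g_i$, choose a point $y$ that is high where $g_i>0$ and low elsewhere. Then
$$\sum_i g_iy_i\ge\sum_i g_i\Big(a_i+\frac\gamma2\Big)+\frac\gamma2\sum_i|g_i|.$$
Taking expectations gives $s\gamma/\sqrt{2\pi}\le\sqrt{sD}$, so $s\le2\pi D/\gamma^2$. There are at most $3M/\gamma$ gaps. Hence
$$\mathrm{sh}(A)\le(4M/\gamma)^{2\pi D/\gamma^2}.$$

*Step 2: splitting.* We claim that every $E\subseteq A$ with $|E|\ge2$ has a gap whose low and high parts $E_-,E_+$ are nonempty and satisfy
$$\sqrt{|E_-|}+\sqrt{|E_+|}\ge\sqrt{|E|}.$$
Suppose not, and let $y$ be uniform on $E$. Fix $i$ and a median $\mu$ of $y_i$. Let $a_0$ be the least multiple of $\gamma$ with $a_0\ge\mu$. Put $a_j=a_0+j\gamma$ and $q_j=\Pr(y_i>a_j)\le1/2$.

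If $q_{j+1}>0$, then $(i,a_j)$ is a gap with low probability $1-q_j>0$ and high probability at least $q_{j+1}$. Our assumption gives
$$\sqrt{q_{j+1}}<1-\sqrt{1-q_j}\le q_j .$$
So $q_{j+1}\le q_j^2$ in all cases, and $q_J\le2^{-2^J}\le1/(8M)$.

The same argument bounds the lower tail, starting from the greatest multiple of $\gamma$ not exceeding $\mu$. Thus $y_i$ lies in an interval of length at most $(2J+1)\gamma=\varepsilon$, except with probability $1/(4M)$. At least $3|E|/4>1$ points of $E$ therefore lie in one box of side $\varepsilon$. This contradicts separation.

*Step 3: a lower bound on $\mathrm{sh}(A)$.* Take the gap from Step 2. A set shattered by $E_-$ or $E_+$ is shattered by $E$ and does not contain this gap. If a set is shattered by both, adding the gap gives a further set shattered by $E$. Hence $\mathrm{sh}(E)\ge\mathrm{sh}(E_-)+\mathrm{sh}(E_+)$. By induction on $|E|$, we get $\mathrm{sh}(E)\ge\sqrt{|E|}$. Combining this with Step 1 proves the lemma. ∎

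For a distribution $\nu$ on a finite class, let
$$\rho_\nu(z,z')^2=\mathbb E_{\theta\sim\nu}\|f_\theta(z)-f_\theta(z')\|^2.$$
For a list $Q\in\Theta^m$, let $\rho_Q$ denote this distance for the empirical distribution of $Q$.

**Lemma 6.3.** *If $Q$ consists of $m$ independent draws from $\nu$, then*
$$\mathbb E\sup_{z,z'}\big(\rho_\nu(z,z')^2-\rho_Q(z,z')^2\big)\le21\sqrt{D/m}.$$

*Proof.* Symmetrization costs a factor 2, and replacing signs by Gaussians costs a factor $\sqrt{\pi/2}$. So the left side is at most
$$\frac{\sqrt{2\pi}}{m}\,\mathbb E\sup_{z,z'}\sum_i g_i\|f_{\theta_i}(z)-f_{\theta_i}(z')\|^2 .$$
Condition on $Q$. By Lemma 6.1, $w(V-V)\le2\sqrt{mD}$, and every block of a vector in $V-V$ has norm at most 2. Hence $(y_i)_i\mapsto(\|y_i\|^2)_i$ is 4-Lipschitz on $V-V$. Now (F1) gives the bound $8\sqrt{2\pi}\sqrt{D/m}\le21\sqrt{D/m}$. ∎

### 6.2 Proof of Theorem 4.1 and Corollary 4.1

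Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathbb R^c$ with $|\mathcal U|\le5^c$. Then $\|y\|\le2\max_{u\in\mathcal U}\langle u,y\rangle$ for every $y$.

The functions $\langle u,f_\theta(\cdot)\rangle$ form a scalar model class of gain 1 with $M\le5^cN\le2^{3K}$ members. By Lemma 6.1, each takes values in $[-1,1]$ after a constant is subtracted. Let $F\subseteq[-1,1]^M$ be the set of their joint values. Lemma 6.1 also shows that $F$ satisfies the hypothesis of Lemma 6.2.

Choose a maximal subset of $F$ whose points are pairwise more than $\varepsilon/2$ apart in $\ell_\infty$, and choose one rooted graph realizing each point. By maximality, these graphs form an $\varepsilon$-codebook. Lemma 6.2, applied with $\varepsilon/2$ and $J=O(\log K)$, bounds its size. This proves the theorem.

For the corollary, note that the hidden rows in (3) have norm at most $1+Lk$. Suppose that two admissible parameter vectors differ by at most $\eta$ in every entry. Their weight matrices and biases then differ by at most $k\eta$ in norm. So their outputs differ, on every rooted graph, by at most
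$$(L+1)k\eta(2+Lk)\le6L^2k^2\eta.$$

Take $\eta=\varepsilon/(18L^2k^2)$ and partition $[-k,k]^p$ into cells of side at most $\eta$. Keep one admissible vector from each cell that contains one. Since $L,k,c\le p$, this subclass has $K=O(p\log(p/\varepsilon))$. An $\varepsilon/3$-codebook for it is an $\varepsilon$-codebook for the whole class, which gives the bound on $B$. The same argument applies to the truncated classes.

For Algorithm 1, put $\delta=\varepsilon/(L+1)$ and let $f^t_\theta$ denote the output after layer $t$. We claim that
$$\|f_\theta^t(z_v^t)-(H_t)_v\|\le(t+1)\delta\qquad\text{for all }\theta,v.$$
This holds for $t=0$. The graph built for $v$ in round $t$ has output
$$\varphi_t\Big(\sum_u(P_t)_{vu}f_\theta^{t-1}(z_u^{t-1})\Big),$$
which is within $t\delta$ of $(H_t)_v$ by induction. Rounding to $\mathcal C_t$ adds at most $\delta$. Each message is an index into a $\delta$-codebook, so it has the stated length. ∎

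### 6.3 Proof of Theorem 4.2

Put $\delta=\varepsilon/4$, $m=\lceil441D/\delta^4\rceil$ and $R=\lceil\delta^{-2}\ln N\rceil$.

For every list $Q\in\Theta^m$, fix in advance a maximal set $\mathcal C_Q$ of rooted graphs that are pairwise more than $\delta$ apart in $\rho_Q$. Applying Lemma 6.1 and (F2) to $V/\sqrt m$ gives $\log|\mathcal C_Q|=O(D/\delta^2)$.

By Lemma 6.3, for every $\nu$ there is a list $Q(\nu)$ with $\rho_\nu^2\le\rho_{Q(\nu)}^2+\delta^2$ on all pairs. Hence every $z$ has a representative $\hat z\in\mathcal C_{Q(\nu)}$ with
$$\rho_\nu(z,\hat z)^2\le2\delta^2.\tag{4}$$

Assume first that $n\ge R$. Split the nodes into $R$ consecutive blocks of size at most $b=\lceil n/R\rceil$, and encode the blocks in order. For block $r$, let
$$\nu_r(\theta)\propto\exp\Big(\frac14\sum_{s<r}e_s(\theta)\Big).$$
Write $Q(\nu_r)$ into the header. Encode each node $v$ of the block by the index of $\hat z_v\in\mathcal C_{Q(\nu_r)}$, and define
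$$\hat f_\theta(v)=f_\theta(\hat z_v),\qquad e_r(\theta)=\frac1b\sum_{v\text{ in block }r}\|f_\theta(z_v)-\hat f_\theta(v)\|^2\in[0,4].$$
The header has $Rm\lceil\log N\rceil=O(D\varepsilon^{-6}\log^2N)$ bits.

Let $Z_r=\sum_\theta\exp(\frac14\sum_{s\le r}e_s(\theta))$. By (4) and the inequality $\exp(x)\le1+2x$ on $[0,1]$,
$$Z_r/Z_{r-1}\le1+\tfrac12\mathbb E_{\nu_r}e_r\le1+\delta^2 .$$
Since $Z_0\le N$, every $\theta$ satisfies
$$\sum_re_r(\theta)\le4(\ln N+R\delta^2)\le8R\delta^2.$$
As $bR\le2n$, the total squared error is at most $16n\delta^2=n\varepsilon^2$.

If $n<R$, repeat each node $\lceil R/n\rceil$ times and encode the longer list. Put its at most $2R$ codes into the header, which keeps the header bound. Decode a node by averaging over its copies. Convexity preserves the error bound. ∎

### 6.4 Proof of Theorem 4.3

If two inputs have outputs more than $2\varepsilon$ apart for some network, they must receive different codes. So it suffices to construct large separated families. We use two elementary facts.

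- **(F3)** The unit ball contains $2^d$ points at pairwise distance at least $1/2$, by comparing volumes for a maximal such set. Any assignment of values $\pm1/4$ to these points is 1-Lipschitz. It extends to $\mathbb R^d$ by the 1-Lipschitz function $x\mapsto\min_j(\varphi(x_j)+\|x-x_j\|)$.
- **(F4)** For $q\ge16$, there are at least $q^{s/4}$ words in $[q]^s$ at pairwise Hamming distance more than $s/2$. They can be chosen greedily, since a ball of radius $s/2$ contains at most $2^sq^{s/2}$ words.

**Parts (a) and (b).** Let $q=2^{\lfloor d/2\rfloor}$, and label $q^2$ of the points in (F3) as $x_{j,a}$ with $j,a\in[q]$. Draw $N$ maps $\varphi_\theta$ with independent uniform values $\pm1/4$ on these points. The networks are $P\varphi_\theta(X)$.

For $s\le q$ and a word $a\in[q]^s$, let $z_a$ be a root that averages the nodes with features $x_{j,a_j}$, $j\le s$. Let $\mathcal A_s$ be the set of words given by (F4). For distinct $a,a'\in\mathcal A_s$,
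$$f_\theta(z_a)-f_\theta(z_{a'})=\frac{S}{4s},$$
where $S$ is a sum of at least $s$ independent signs.

A sum of $b$ independent signs has fourth moment at most $3b^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt b/2$ with probability at least $3/32$. Let $s=rb$, and split $S$ into $r$ groups of $b$ signs and a symmetric remainder. This gives
$$\Pr\Big(f_\theta(z_a)-f_\theta(z_{a'})\ge\frac1{8\sqrt b}\Big)\ge\frac12\Big(\frac3{32}\Big)^r\ge22^{-r}.\tag{5}$$

For (a), take $b=\lfloor(17\varepsilon)^{-2}\rfloor$ and $r=\lfloor(\log N)/9\rfloor$. Then $1/(8\sqrt b)>2\varepsilon$ and $22^{-r}\ge N^{-1/2}$. A given pair is separated by none of the networks with probability at most $e^{-\sqrt N}$.

For (b), take $r=1$ and $s=b=\lfloor(213\varepsilon)^{-2}\rfloor$. By (5) and the Chernoff bound, at least $N/44$ networks separate a given pair by $1/(8\sqrt s)$, except with probability $e^{-N/176}$.

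In both cases the hypotheses give $4\le s\le q$ and $q\ge16$. There are at most $2^{ds}$ pairs, and $ds\le N^{2/C}\log N$. By a union bound, one choice of networks has both separation properties for all pairs.

Part (a) now follows from
$$B\ge\log|\mathcal A_s|\ge\frac s4\log q=\Omega(d\varepsilon^{-2}\log N).$$

For (b), use $q^2$ feature nodes with self-loops and $n'=n-q^2\ge n/2$ roots. Each root carries a word of $\mathcal A_s$. Applying (F4) to the alphabet $\mathcal A_s$ gives at least $|\mathcal A_s|^{n'/4}$ graphs, any two of which differ at more than $n/4$ roots. For two such graphs, the squared output difference averaged over nodes and networks is at least
$$\frac14\cdot\frac1{44}\cdot\frac1{64s}>4\varepsilon^2 .$$
So some network separates them by more than $2\varepsilon$ in root mean square. The total code length is therefore at least $\frac n8\log|\mathcal A_s|=\Omega(nd/\varepsilon^2)$.

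**Part (c).** Let $U=(U_1,\dots,U_{L-2})$ be a list of orthogonal matrices. Call the first $d/2$ rows $u_{t,i}$ of each $U_t$ the *points* of $U$. There are $n_0=(L-2)d/2$ of them. In the graph $z_U$, the root averages $n_0$ nodes carrying these points, and each of those nodes has only a self-loop.

Let $\tau\in\mathbb R^d$ have its first $d/2$ entries equal to $1/2$ and the rest equal to 1. On the unit ball define
$$T_t(y)=U_t^\top\big(\tau-\mathrm{ReLU}(\tau-U_ty)\big)=y-\sum_{i\le d/2}\big(\langle u_{t,i},y\rangle-\tfrac12\big)_+u_{t,i}.$$
This maps the unit ball into itself. Put $h(y)=d^{-1/2}\sum_i(y_i)_+$, which lies in $[0,1]$ on the ball.

The network $f_U$ uses $L-2$ layers for $T_1,\dots,T_{L-2}$, one layer for the positive part, and one layer for the aggregation at the root. Its readout is $d^{-1/2}\mathbf 1$. Merging consecutive affine maps gives orthogonal weights and biases of norm at most $2\sqrt d\le d$, so $f_U$ belongs to (3). The value $f_U(z_{U'})$ is the mean of $h(T_{L-2}\circ\dots\circ T_1(u'))$ over the points $u'$ of $U'$.

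Let $\bar h(U)$ be the mean of $h$ over the points of $U$. Call $U$ *good* if $\bar h(U)\ge0.3$ and any two distinct points have inner product at most $1/2$. If $U$ is good, each point is halved by its own map $T_t$ and is left unchanged by the others. Therefore
$$f_U(z_U)=\bar h(U)/2.$$

Now draw the matrices independently from Haar measure. A uniform unit vector in an $a$-dimensional subspace has inner product more than $1/2$ with a given unit vector with probability at most $e^{-a/8}$ [20, Lemma 2.2]. So the inner-product condition fails with probability at most $(Ld)^2e^{-d/8}$. Also $\mathbb E\bar h(U)\ge1/\sqrt{2\pi}$ and $\bar h\le1$, which gives $\Pr(\bar h(U)\ge0.3)\ge0.14$. Hence $U$ is good with probability at least $0.1$ for large $d$.

Let $U'$ be an independent list. Say that a point of $U'$ *collides* if it has inner product more than $1/2$ with a point of $U$. Given $U$ and the earlier points of $U'$, each point of $U'$ is uniform on the sphere of a subspace of dimension at least $d/2$. It therefore collides with conditional probability at most $Lde^{-d/16}\le e^{-d/32}$. The probability of at least $n_0/10$ collisions is at most
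$$2^{n_0}e^{-n_0d/320}\le e^{-n_0d/400}.$$

Conditioning both lists to be good multiplies this bound by at most 100. By a union bound, there are $\lfloor e^{n_0d/1000}\rfloor$ good lists such that every ordered pair has fewer than $n_0/10$ collisions.

Take two of them, ordered so that $\bar h(U')\ge\bar h(U)$. Points that do not collide are fixed by every $T_t$. Hence
$$f_U(z_{U'})-f_U(z_U)\ge\bar h(U')-0.1-\tfrac12\bar h(U)\ge0.05>\tfrac2{50}.$$
It follows that $B=\Omega(n_0d)=\Omega(p)$. ∎

### 6.5 Proof of Theorem 4.4

**Part (a).** Use a complete binary tree of height $L$ in which every inner node averages its two children. Inner nodes have feature 0, and leaves have self-loops. The value of $H_t$ at a node of height $t$ depends only on the leaves below it.

Index the leaves by $\xi=(\xi^1,\dots,\xi^m)\in(\mathbb F_2^\ell)^m$, so that aggregation number $(s-1)\ell+i$ averages over the bit $\xi^s_i$. Label the $2^{L+1}$ points of (F3) as $x_{\xi,b}$ with $b\in\mathbb F_2$.

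A tensor $T\in\mathbb F_2^{[\ell]^m}$ defines the multilinear form
$$T(\xi)=\sum_{i\in[\ell]^m}T_i\,\xi^1_{i_1}\cdots\xi^m_{i_m}.$$
Let $z_T$ be the tree in which leaf $\xi$ has feature $x_{\xi,T(\xi)}$.

Fix $j\in[\ell]^m$. Let $T_{<j}$ keep the entries of $T$ that precede $j$ lexicographically, with all other entries set to zero. We build a network from $j$ and $T_{<j}$ alone. By (F3), choose a 1-Lipschitz map with
$$\varphi_0(x_{\xi,b})=\tfrac14(-1)^{b+T_{<j}(\xi)}.$$
For $s=1,\dots,m$, apply $y\mapsto|y|-2^{-s-2}$ after aggregation number $(s-1)\ell+j_s$. All other layers are the identity.

Put $R=T+T_{<j}$. Let $R^{(s)}$ be the slice of $R$ whose first $s$ indices are fixed to $j_1,\dots,j_s$. We claim that the value of $H_{s\ell}$ at the node of height $s\ell$ with address $(\xi^{s+1},\dots,\xi^m)$ is
$$2^{-s-2}(-1)^{R^{(s)}(\xi^{s+1},\dots,\xi^m)}.\tag{6}$$

This holds for $s=0$. The entries of $R$ before $j$ vanish, so
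$$R^{(s-1)}=\xi^s_{j_s}R^{(s)}+\sum_{i>j_s}\xi_i^s\,G_i,$$
where the $G_i$ depend only on $\xi^{s+1},\dots,\xi^m$. Averaging $2^{-s-1}(-1)^{R^{(s-1)}}$ over $\xi^s_1,\dots,\xi^s_{j_s}$ therefore gives $0$ if $R^{(s)}=1$, and $\pm2^{-s-1}$ if $R^{(s)}=0$. The map $|y|-2^{-s-2}$ turns this into (6). The result does not depend on the remaining bits of $\xi^s$, so averaging over them leaves it unchanged. This proves the claim.

For $s=m$, the output at the root is $2^{-m-2}(-1)^{T_j}$. Any estimate with error at most $\varepsilon$ reveals $T_j$.

Let $T$ be uniform, let $\omega$ be the shared randomness, and let $Y$ be the code of $z_T$. Then $T_j$ can be recovered from $(Y,T_{<j},\omega)$ with probability at least $2/3$. Writing $h_2$ for binary entropy, the chain rule and Fano's inequality give
$$B\ge I(T;Y\mid\omega)=\sum_jI(T_j;Y\mid T_{<j},\omega)\ge(1-h_2(1/3))\,\ell^m\ge\ell^m/13 .$$

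**Part (b).** On the same tree, let $P^0$ and $P^1$ move to the left and right child, and give the leaves arbitrary features $\pm1$. Each leaf feature is the root output of some $\theta$. Any two of the $2^{2^L}$ assignments therefore have outputs at distance 2 for some network, and they need different codes. ∎
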